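# A Direct Proof of the Lagrange Multiplier Rule for ε-Pareto Solutions with Nonsolid Cones in Asplund Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Durea, Dutta and Tammer (J. Optim. Theory Appl. 145:196–211, 2010) studied the minimization of a strictly Lipschitzian map between Asplund spaces over a closed set, for an ordering cone with empty interior. They showed that, near each ε-Pareto minimizer, an approximate Lagrange multiplier rule holds with a multiplier of norm one. We prove their theorem, with the same constants, directly from Ekeland's principle and the fuzzy sum rule for scalar functions. The proof needs no chain rule, no exact sum rule, no coderivatives and no formula for the subdifferential of a distance function. It also shows that local Lipschitz continuity is enough when the dual of the image space is uniformly convex.

**Keywords** Lagrange multipliers · Approximate Pareto solutions · Mordukhovich subdifferential · Fuzzy sum rule

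## 1 Introduction

Many vector optimization problems take their values in a space such as $l^p$ or $L^p$, $1<p<\infty$, whose positive cone has no interior points. Weak Pareto solutions are then unavailable. Moreover, a multiplier obtained as a weak\* limit may be zero, in which case the optimality condition says nothing.

Durea, Dutta and Tammer [1] overcame this difficulty by passing to approximate solutions. Their main result [1, Theorem 3.2] concerns a strictly Lipschitzian map $f$ between Asplund spaces and a closed feasible set $S$. Within distance $\sqrt\varepsilon$ of an $(\varepsilon,e)$-Pareto minimizer, it provides a point $x\in S$ at which
$$0\in\partial_M(y^*\circ f)(x)+\sqrt\varepsilon\,U_{X^*}+N_{\partial_M}(S,x)$$
for a positive functional $y^*$ of norm one. Related conditions, in terms of normal cones and coderivatives, were obtained by Zheng and Ng for Pareto solutions [2] and for approximate ones [3]. Variable ordering structures are treated in [4]. We know of no later simplification of the proof in [1], and the purpose of this paper is to give one.

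That proof applies Ekeland's principle [5] to a scalarization by the oriented distance of Hiriart-Urruty [6]. It then quotes the exact sum rule for $\partial_M$, the chain rule for strictly Lipschitzian maps [7, Chap. 3], and a formula for the subdifferential of a distance function [8]. Most of the work lies in the chain rule. To prove it, one first estimates the subdifferential of a composition by a limiting coderivative, and then removes the coderivative by the scalarization theorem of Mordukhovich and Shao [9]. The recent directional version of Mao and Ye [10] has the same two stages. Both stages, like the exact sum rule, rest on the fuzzy sum rule of Fabian [11].

We go from the fuzzy sum rule to the theorem without any of this intermediate calculus. The main point is to return to a scalar minimization problem before taking limits. One application of the fuzzy rule replaces the distance function by linear functionals $y_n^*$ and yields true local minimizers over $S$ of perturbations of $y_n^*\circ f$. A second application then handles the constraint, the perturbation and the passage from $y_n^*$ to its limit $y^*$ all at once. A single inequality shows that $y^*$ is positive and has norm one. The printed proof in [1] takes fewer lines than ours because it quotes the calculus. Our argument replaces that proof together with its preparatory results and the proofs of the three quoted results, and it uses only tools on which those already depend.

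Several ideas are borrowed. The use of Ekeland's principle with the distance to a shifted cone comes from [1]. Treating a composition on the graph of the inner map is a standard device (see [7, 12]). The splitting $y_n^*=y^*+(y_n^*-y^*)$, and the reason why the second term disappears in the limit, come from the proof of the scalarization theorem (see [9] and [7, Lemma 3.27 and Theorem 3.28]). Our contribution is the direct route that joins these ideas.

The paper is organized as follows. Section 2 fixes the notation and states the classical facts on which the proof relies. Section 3 contains the proof. In Sect. 4, we apply the same argument to locally Lipschitzian maps, first for image spaces with uniformly convex dual and then in Hilbert spaces, where it gives the proximal rule of [1, Theorem 3.3].

## 2 Preliminaries

All spaces are real Banach spaces. We keep the notation of [1]: $U_X$ is the closed unit ball of $X$, $S_X$ its unit sphere, $X^*$ its dual, and $B(x,r)$ an open ball. A set $C$ has distance function $d_C$ and indicator function $I_C$. Products carry the sum norm. The dual of a closed convex cone $K\subset Y$ is $K^*:=\{y^*\in Y^*\mid y^*(k)\ge0\ \ \forall k\in K\}$.

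Let $f:X\to Y$, $S\subset X$, $\varepsilon>0$ and $e\in K$ with $\|e\|=1$. Following [1], we call $\bar x\in S$ an *$(\varepsilon,e)$-Pareto minimizer* of $f$ over $S$ with respect to $K$ if
$$f(S)\cap\big(f(\bar x)-\varepsilon e-K\big)=\emptyset. \tag{1}$$

The map $f$ is *strictly Lipschitzian* at $x$ [7, Definition 3.25] if it is Lipschitz around $x$ and the origin of $X$ has a neighborhood $V$ with the following property: for all $v\in V$, $x_n\to x$ and $t_n\downarrow0$, the quotients $t_n^{-1}(f(x_n+t_nv)-f(x_n))$ have a norm convergent subsequence. It is strictly Lipschitzian on $S$ if this holds at every $x\in S$.

Let $\varphi:Z\to\mathbb R\cup\{+\infty\}$ be finite at $z$. Its *Fréchet subdifferential* $\hat\partial\varphi(z)$ consists of those $z^*\in Z^*$ such that, for every $\eta>0$,
$$z^*(w-z)\le\varphi(w)-\varphi(z)+\eta\|w-z\|\quad\text{for all } w \text{ near } z. \tag{2}$$
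For convex $\varphi$, this is the subdifferential $\partial\varphi(z)$ of convex analysis. If $\varphi$ is $L$-Lipschitz around $z$, then (2) gives $\|z^*\|\le L$. For $z\in\Omega$, we write $\hat N(\Omega,z):=\hat\partial I_\Omega(z)$.

Now let $Z$ be an Asplund space. If $\varphi$ is Lipschitz around $z$, the *Mordukhovich subdifferential* $\partial_M\varphi(z)$ is the set of weak\* limits of sequences $z_n^*\in\hat\partial\varphi(z_n)$ with $z_n\to z$. If $\Omega$ is closed, the normal cone $N_{\partial_M}(\Omega,z)$ is the set of weak\* limits of sequences $z_n^*\in\hat N(\Omega,z_n)$ with $z_n\to z$ in $\Omega$ (see [7, Sect. 2.4]).

We need two basic properties of Asplund spaces [7, Sect. 2.2]. The product of two of them is Asplund, and every bounded sequence in the dual of one has a weak\* convergent subsequence. Apart from these, Sect. 3 uses only the next two theorems.

**Theorem 2.1** (Ekeland [5]; see [13, Theorem 1.4.1]) *Let $S$ be a closed subset of a Banach space, let $\varphi:S\to\mathbb R$ be continuous and bounded below, and let $\bar x\in S$, $\lambda>0$. Then there is $x\in S$ which minimizes $\varphi+\lambda\|\cdot-x\|$ over $S$ and satisfies $\varphi(x)+\lambda\|x-\bar x\|\le\varphi(\bar x)$.*

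**Theorem 2.2** (Fuzzy sum rule [11]; see [7, Theorem 2.33]) *Let $\Omega$ be a closed subset of an Asplund space, and let $\varphi_1,\dots,\varphi_m$ be real functions, Lipschitz around $z\in\Omega$. Suppose that $z$ is a local minimizer of $\varphi_1+\dots+\varphi_m$ over $\Omega$. Then, for every $\eta>0$, there are $z_0,\dots,z_m\in B(z,\eta)$ with $z_0\in\Omega$, and functionals $z_0^*\in\hat N(\Omega,z_0)$ and $z_i^*\in\hat\partial\varphi_i(z_i)$, $1\le i\le m$, such that*
$$\|z_0^*+z_1^*+\dots+z_m^*\|<\eta .$$

The rule is often stated for two summands. The form above follows by applying that version $m$ times, starting from $0\in\hat\partial(\varphi_1+\dots+\varphi_m+I_\Omega)(z)$.

## 3 Main Results

We first reduce the vector problem to a sequence of scalar ones.

**Proposition 3.1** *Let $X,Y$ be Asplund spaces, $K\subset Y$ a closed convex cone, $S\subset X$ a closed set, and $f:X\to Y$ a map which is Lipschitz around each point of $S$. Let $\bar x$ be an $(\varepsilon,e)$-Pareto minimizer of $f$ over $S$ with respect to $K$, and let $\lambda>0$. Then there are $x\in B(\bar x,\varepsilon/\lambda)\cap S$, $y^*\in S_{Y^*}\cap K^*$ and sequences*
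$$S\ni x_n\to x,\qquad U_{Y^*}\ni y_n^*\xrightarrow{w^*}y^*,\qquad 0<\lambda_n\to\lambda,$$
*such that each $x_n$ is a local minimizer of $y_n^*\circ f+\lambda_n\|\cdot-x_n\|$ over $S$.*

*Proof* The set $C:=f(\bar x)-\varepsilon e-K$ is closed and convex, so $d_C$ is convex and 1-Lipschitz. We have $d_C(f(\bar x))\le\varepsilon$, and $d_C\circ f>0$ on $S$ by (1). Theorem 2.1, applied to $d_C\circ f$, therefore gives $x\in S$ with $\lambda\|x-\bar x\|<\varepsilon$ such that $(x,f(x))$ minimizes the convex Lipschitz function
$$\theta(u,y):=\lambda\|u-x\|+d_C(y)$$
over the closed set $G:=\{(u,f(u))\mid u\in S\}$. Let $L$ be a Lipschitz constant of $f$ around $x$.

Apply Theorem 2.2 to $\theta$ and $G$ with $\eta=1/n$. We obtain points $(x_n,f(x_n))\in G$ and $(u_n,y_n)$, both tending to $(x,f(x))$, and subgradients $(u_n^*,y_n^*)\in\partial\theta(u_n,y_n)$ such that $-(u_n^*,y_n^*)$ lies within $1/n$ of $\hat N(G,(x_n,f(x_n)))$. The variables of $\theta$ are separated, so $\|u_n^*\|\le\lambda$ and $y_n^*\in\partial d_C(y_n)\subset U_{Y^*}$. For large $n$ and all $u\in S$ near $x_n$, inequality (2) for $I_G$ with $\eta=1/n$ gives
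$$
\begin{aligned}
u_n^*(u-x_n)+y_n^*\big(f(u)-f(x_n)\big)&\ge-\tfrac2n\big(\|u-x_n\|+\|f(u)-f(x_n)\|\big)\\
&\ge-\tfrac2n(1+L)\|u-x_n\|.
\end{aligned}
$$
Since $\|u_n^*\|\le\lambda$, this proves the local minimality of $x_n$, with $\lambda_n:=\lambda+2(1+L)/n$.

Pass to a subsequence along which $y_n^*\xrightarrow{w^*}y^*\in U_{Y^*}$. For $c\in C$, the subgradient inequality reads $y_n^*(y_n-c)\ge d_C(y_n)$. As $y_n\to f(x)$ in norm, we get
$$y^*(f(x)-c)\ge d_C(f(x))>0\qquad\forall c\in C. \tag{3}$$
The left side is at most $\|y^*\|\,\|f(x)-c\|$, so taking the infimum over $c$ gives $\|y^*\|\ge1$. For $k\in K$, taking $c=f(\bar x)-\varepsilon e-tk$ in (3) and letting $t\to+\infty$ gives $y^*(k)\ge0$. Hence $y^*\in S_{Y^*}\cap K^*$. □

We can now prove the theorem of Durea, Dutta and Tammer [1, Theorem 3.2].

**Theorem 3.1** *Let $X,Y$ be Asplund spaces, $K\subset Y$ a closed convex cone, $S\subset X$ a closed set, and $f:X\to Y$ strictly Lipschitzian on $S$. Let $\varepsilon>0$ and $e\in K$ with $\|e\|=1$. For every $(\varepsilon,e)$-Pareto minimizer $\bar x$ of $f$ over $S$ with respect to $K$, there are $x\in B(\bar x,\sqrt\varepsilon)\cap S$ and $y^*\in S_{Y^*}\cap K^*$ such that*
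$$0\in\partial_M(y^*\circ f)(x)+\sqrt\varepsilon\,U_{X^*}+N_{\partial_M}(S,x). \tag{4}$$

*Proof* Take $\lambda=\sqrt\varepsilon$ in Proposition 3.1, and let $L$ be a Lipschitz constant of $f$ around $x$. Then $x_n$ is a local minimizer over $S$ of
$$y^*\circ f+(y_n^*-y^*)\circ f+\lambda_n\|\cdot-x_n\|.$$
The subgradients of the last summand have norm at most $\lambda_n$. Hence Theorem 2.2 with $\eta=1/n$ gives points $a_n,b_n,s_n\to x$, with $s_n\in S$, and functionals
$$a_n^*\in\hat\partial(y^*\circ f)(a_n),\qquad b_n^*\in\hat\partial\big((y_n^*-y^*)\circ f\big)(b_n),\qquad s_n^*\in\hat N(S,s_n),$$
such that $\|a_n^*+b_n^*+s_n^*\|\le\lambda_n+1/n$. For large $n$ we have $\|a_n^*\|\le L$ and $\|b_n^*\|\le2L$, so $(s_n^*)$ is bounded too. After passing to a subsequence, the three sequences have weak\* limits $a^*,b^*,s^*$, and
$$a^*\in\partial_M(y^*\circ f)(x),\qquad s^*\in N_{\partial_M}(S,x),\qquad\|a^*+b^*+s^*\|\le\sqrt\varepsilon. \tag{5}$$

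It remains to show that $b^*=0$. Fix $v$ in the neighborhood $V$ given by the strict Lipschitz property at $x$. By (2), we can choose $t_n\downarrow0$ such that
$$b_n^*(v)\le(y_n^*-y^*)(q_n)+\frac{\|v\|}{n},\qquad\text{where } q_n:=\frac{f(b_n+t_nv)-f(b_n)}{t_n}.$$
A subsequence of $(q_n)$ converges in norm. Along it the right side tends to $0$, because $(y_n^*-y^*)$ is bounded and weak\* null. Thus $b^*(v)\le0$ for every $v\in V$, which forces $b^*=0$. Now (4) follows from (5). □

*Remark 3.1* In [1], the cone $K$ is also assumed to be pointed and to have empty interior. The proof uses neither assumption. The other hypotheses and the conclusion, including the open ball and both constants $\sqrt\varepsilon$, are those of [1].

*Remark 3.2* Inequality (3) is what keeps the multiplier from vanishing. The functionals $y_n^*$ separate the points $y_n$ from $C$ by margins that tend to $d_C(f(x))>0$, and this margin survives the weak\* limit. For this reason no interiority or compactness condition on $K$ is required.

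## 4 Applications

The strict Lipschitz property was used only to show that $b^*=0$. It is a real restriction, as the 1-Lipschitz map $f(u)=|u|$ from $L^2(0,1)$ to itself shows. Let $r_n$ be the Rademacher functions, and take $x_n=r_n/n$, $t_n=1/n$ and $v\equiv\delta\in(0,1]$. The difference quotients equal $\delta r_n$ and have no norm convergent subsequence, so $f$ is not strictly Lipschitzian at $0$.

Our first application removes this restriction for a class of image spaces that includes $l^p$ and $L^p$, $1<p<\infty$, with their usual norms.

**Theorem 4.1** *If the dual norm of $Y^*$ is uniformly convex, then Theorem 3.1 remains true when $f$ is only assumed to be Lipschitz around each point of $S$.*

*Proof* In Proposition 3.1 we have $\|y_n^*\|\le1=\|y^*\|$, and $\liminf\|y_n^*+y^*\|\ge2$ by weak\* lower semicontinuity of the norm. Uniform convexity gives $\|y_n^*-y^*\|\to0$. The proof of Theorem 3.1 is unchanged up to (5), and now $b^*=0$ because $\|b_n^*\|\le L\|y_n^*-y^*\|$ for large $n$. □

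Our second application is the proximal multiplier rule of [1, Theorem 3.3], again without a chain rule. Let $\partial_P$ denote the proximal subdifferential on a Hilbert space $X$. We use its fuzzy sum rule [12, Chap. 1, Theorem 8.3] in the following form. If $\varphi_1,\varphi_2$ are locally Lipschitz and $z$ is a local minimizer of their sum, then for every $\eta>0$ there are $z_1,z_2\in B(z,\eta)$ with
$$0\in\partial_P\varphi_1(z_1)+\partial_P\varphi_2(z_2)+\eta U_{X^*}. \tag{6}$$

**Theorem 4.2** *Let $X,Y$ be Hilbert spaces, $K\subset Y$ a closed convex cone, and $f:X\to Y$ locally Lipschitz. For every $(\varepsilon,e)$-Pareto minimizer $\bar x$ of $f$ over $X$ with respect to $K$, there are $z\in B(\bar x,\frac23\sqrt\varepsilon)$ and $y^*\in S_{Y^*}\cap K^*$ such that*
$$0\in\partial_P(y^*\circ f)(z)+\tfrac53\sqrt\varepsilon\,U_{X^*}.$$

*Proof* Apply Proposition 3.1 with $S=X$ and $\lambda=\frac32\sqrt\varepsilon$, and let $L$ be a Lipschitz constant of $f$ around $x$. As in the preceding proof, $\|y_n^*-y^*\|\to0$. Fix $n$ so large that $f$ is $L$-Lipschitz around $x_n$ and
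$$\|x_n-\bar x\|<\tfrac23\sqrt\varepsilon,\qquad\mu:=\lambda_n+L\|y_n^*-y^*\|<\tfrac53\sqrt\varepsilon .$$
Then $x_n$ is a local minimizer of $y^*\circ f+\mu\|\cdot-x_n\|$. By (6), for every $\eta>0$ there is $z\in B(x_n,\eta)$ with $0\in\partial_P(y^*\circ f)(z)+(\mu+\eta)U_{X^*}$. A sufficiently small $\eta$ gives the assertion. □

The proof in [1] starts from a point of $B(\bar x,\sqrt\varepsilon)$ and moves it twice by up to $\frac13\sqrt\varepsilon$, so its estimates yield only the radius $\frac53\sqrt\varepsilon$. The choice $\lambda=\frac32\sqrt\varepsilon$ gives the radius $\frac23\sqrt\varepsilon$ stated there.
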